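# One Squared Distance Proves the Forward Alignment Theorem for Two-Layer Linear Networks without a Separate Boundedness Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Alignment updates a network using approximate activations generated by fixed weights. Woo, Park, Hong, and Jeon support this rule with a theorem on its averaged continuous-time dynamics in a two-layer linear network with whitened inputs and a linear target. The theorem states that the loss tends to zero if the fixed matrix has independent columns and the weights satisfy an initialization constraint. The same dynamics have been analyzed for Feedback Alignment, also from arbitrary initial weights. However, these proofs need both a decreasing function and a separate argument that bounds the weights. In this work, we show that the squared distance to one explicit zero-loss network does both jobs: its derivative is exactly minus twice the squared error. This identity gives a self-contained proof of the theorem in a few lines, with no constraint on initialization. Under the same rank condition, it also bounds the cumulative error of per-sample updates for bounded inputs and a sufficiently small learning rate.

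## 1 Introduction

Backpropagation (BP) [1] computes each weight change from an exact error and an exact activation. Delivering the exact error requires the feedback path to copy the forward weights, a difficulty known as the *weight transport problem* [2]. Feedback Alignment (FA) [3] avoids this copy by sending the error through a fixed matrix. Forward Alignment, proposed by Woo et al. [4] as the basis of their Activation Sharing algorithm, makes the corresponding approximation for the activation. Neither rule follows the gradient of the loss, so even in a linear network it takes an argument to show that the loss vanishes.

The theorem of Woo et al. [4, Appendix A.1] addresses this question for two-layer linear networks in continuous time. Its proof follows Lillicrap et al. [3]. It derives a conservation law, uses that law to show that a weighted error decreases, bounds the weights by a differential inequality, and applies Barbalat's lemma. A further algebraic argument is then needed to identify the limiting error.

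Baldi et al. [5] analyzed FA from arbitrary initial weights, and their result implies the theorem of Woo et al. after transposition. Their argument, summarized by Garg and Vempala [6, Appendix E], is the simplest earlier proof that we know. However, their decreasing function is not bounded below on the weight space, so they must first prove a separate theorem on existence and boundedness.

In this paper, we prove the theorem using only the squared distance to the zero-loss network whose first layer is the fixed matrix. When that matrix has independent columns, one differentiation shows both that the weights are bounded and that the squared error is integrable, from any initial weights. Our contribution is this proof, since convergence from arbitrary initial weights already follows from [5].

## 2 Related works

### 2.1 Forward Alignment and Feedback Alignment

All matrices are real. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $\|X\|^2=\langle X,X\rangle$, and $X^+$ is the Moore-Penrose pseudoinverse.

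The network maps an input $x$ to $WAx$, where $A\in\mathbb R^{n_h\times n_x}$ and $W\in\mathbb R^{n_y\times n_h}$. Its target is $Tx$ for a fixed $T\in\mathbb R^{n_y\times n_x}$. The output error is $e=Ex$, where

$$E=T-WA. \tag{1}$$

When updating $W$, Forward Alignment replaces the hidden activation $Ax$ by $Cx$ for a fixed $C\in\mathbb R^{n_h\times n_x}$:

$$\Delta W=\eta\,e\,(Cx)^T,\qquad \Delta A=\eta\,W^Te\,x^T. \tag{2}$$

Averaging over whitened inputs ($\mathbb E[xx^T]=I$) and passing to continuous time gives the model studied in [4]:

$$\dot W=EC^T,\qquad \dot A=W^TE. \tag{3}$$

For FA with a fixed feedback matrix $B$, the model is instead [3]

$$\dot W=EA^T,\qquad \dot A=BE. \tag{4}$$

If $(W,A)$ solves equation (4), then $(A^T,W^T)$ solves equation (3) with target $T^T$ and $C=B$. Hence, results on either system transfer to the other. Below, we describe earlier proofs in the notation of equation (3).

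### 2.2 Proofs with constrained initial weights

The proofs in [3, 4] start from the conserved matrix

$$K=AC^T+CA^T-W^TW. \tag{5}$$

When $K=0$, they obtain

$$\frac{d}{dt}\|EC^T\|^2=-\|EC^TW^T\|^2-2\|W^TEC^T\|^2. \tag{6}$$

After bounding $W$ and the second derivative of $\|EC^T\|^2$, they conclude that the right-hand side tends to zero. However, this expression vanishes at $W=0$ whatever the error is, so more work is required to reach $E\to0$.

### 2.3 Proofs with arbitrary initial weights

In the form given in [6, Appendix E], the argument of Baldi et al. [5, Theorem 8] uses

$$U=\tfrac12\|AC^T\|^2-\langle W,TC^T\rangle,\qquad \dot U=-\|EC^T\|^2. \tag{7}$$

This identity needs no constraint on initialization and leads to $EC^T\to0$ for any $C$. However, $U$ is affine in $W$, and it is unbounded below unless $TC^T=0$. The required control of the trajectory is established separately in [5, Theorem 7].

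Other analyses of FA give convergence rates under additional assumptions, such as dynamics that decouple into scalar systems [7] or overparameterized networks [8].

### 2.4 Proofs with distance to a reference solution

Measuring progress by the squared distance to a reference solution is a classical idea. It underlies the loss bounds for online linear regression in [9]. In adaptive control, it is used for bilinear parametric models [10, Chapter 4], where the error in a product is split in the same way as in equation (9) below. Our observation is that this idea applies to equation (3) if the first layer of the reference solution is chosen to be $C$.

## 3 Squared distance to prove convergence without a separate boundedness argument

In this section, we first state the theorem and compare its conditions with those in [4]. We then prove it and explain which earlier steps have disappeared. The proof uses none of the results reviewed in Sections 2.2–2.4.

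### 3.1 Convergence theorem and its conditions

**Theorem.** *Suppose that $C^+C=I$. For every target $T$ and all initial weights $W(0)$ and $A(0)$, the solution of*

$$\dot W=EC^T,\qquad \dot A=W^TE,\qquad E=T-WA$$

*exists for all $t\ge0$ and satisfies*

$$\lim_{t\to\infty}E=0.$$

The condition $C^+C=I$ says that the columns of $C$ are independent, and it is also assumed in [4]. The limit is printed there as $t\to0$, a misprint for $t\to\infty$.

The statement in [4] further assumes that $n_h>n_x>n_y$ and that $k=AC^T-\frac12W^TW$ is zero. In general only the symmetric part of $k$ is conserved, so the latter condition could be read at time zero or at all times. We use neither assumption, and so the theorem above covers both readings.

### 3.2 Proof that the error vanishes

Let $W_*=TC^+$, so that $W_*C=T$. The network with weights $(W_*,C)$ has zero error, and we define $V$ as the squared distance to it:

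$$V=\|W-W_*\|^2+\|A-C\|^2. \tag{8}$$

**Lemma.** *If $C^+C=I$, then $\dot V=-2\|E\|^2$ along every solution of equation (3).*

*Proof.* Since $W_*C=T$,

$$(W-W_*)C+W(A-C)=WA-T=-E. \tag{9}$$

Therefore,

$$
\begin{aligned}
\tfrac12\dot V&=\langle W-W_*,\,EC^T\rangle+\langle A-C,\,W^TE\rangle\\
&=\langle (W-W_*)C+W(A-C),\,E\rangle=-\|E\|^2. \qquad\square
\end{aligned}
$$

*Proof of the theorem.* By the lemma, $(W,A)$ stays in the compact ball $V\le V(0)$. The vector field is polynomial, so the solution exists for all $t\ge0$. Put $f=\|E\|^2$. Integrating the lemma and using $V\ge0$ gives

$$\int_0^\infty f(t)\,dt\le\tfrac12V(0). \tag{10}$$

The derivative $\dot f$ is a polynomial in the entries of $W$ and $A$, so $|\dot f|\le L$ on the ball for some $L>0$. Consequently,

$$\frac{f(t)^2}{2L}=\int_0^{f(t)/L}\big(f(t)-Ls\big)\,ds\le\int_t^\infty f(s)\,ds. \tag{11}$$

The right-hand side tends to zero by equation (10). Hence, $E\to0$. $\square$

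Equation (11) is the usual argument for the Lipschitz case of Barbalat's lemma [11], written out to keep the proof self-contained.

### 3.3 How does the squared distance shorten the proof?

A convergence proof of this kind must confine the weights and must show that a nonzero error cannot persist. Our function does the first because its sublevel sets are balls, and it does the second because its derivative is $-2\|E\|^2$. Table 1 compares it with the earlier functions.

Table 1: Comparison of proofs when $C^+C=I$

| Proof | Decreasing function | Initial weights | Bound on weights | Derivative vanishes only at $E=0$ |
|---|---|---|---|---|
| Woo et al. [4] | $\Vert EC^T\Vert^2$ | Constrained | Separate lemma | No |
| Baldi et al. [5] | $U$ | Arbitrary | Separate theorem | Yes |
| This paper | $V$ | Arbitrary | $V(t)\le V(0)$ | Yes |

The relation to earlier work can be seen by expanding the squares:

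$$V=\big(\|A\|^2-2\langle W,TC^+\rangle\big)-\operatorname{tr}K+\|W_*\|^2+\|C\|^2. \tag{12}$$

When $C$ has orthonormal columns, the term in parentheses equals $2U$. Thus, $V$ can be viewed as a reweighted form of the function of Baldi et al., completed to a sum of squares by the trace of the matrix of Lillicrap et al. Once the sum is written as in equation (8), neither ingredient needs its own analysis.

## 4 Extensions of the squared distance argument

The proof of the theorem is now complete. This section gives two further consequences of equation (9).

### 4.1 Relaxing the rank condition

The conclusion $EC^T\to0$ in Section 2.3 requires no rank condition. The same short proof recovers it.

**Corollary.** *For any $C$, $T$, and initial weights, the solution of equation (3) exists for all $t\ge0$ and satisfies $EC^T\to0$.*

*Proof.* Section 3.2 uses the rank condition only to ensure that $W_*C$ equals the target. Let $P=C^+C$, so that $PC^T=C^T$. The pair $(W,AP)$ solves equation (3) with target $TP$ and error $EP$, and $W_*C=TP$. By Section 3.2, $W$ is bounded. The equation $\dot A=W^TT-W^TWA$ is then linear in $A$ with bounded coefficients, so the full solution exists for all $t\ge0$. Section 3.2 also gives $EP\to0$, and hence $EC^T=EPC^T\to0$. $\square$

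### 4.2 Learning with individual samples

We next consider the original rule (2), without averaging or passing to continuous time. Let $W_n$, $A_n$, and $V_n$ be the values before the update on input $x_n$, and let $e_n=(T-W_nA_n)x_n$.

**Proposition.** *Suppose that $C^+C=I$, that $\|x_n\|\le R$ for all $n\ge0$, and that $\eta>0$ satisfies*

$$\eta R^2\Big(\|C\|^2+\big(\|W_*\|+\sqrt{V_0}\big)^2\Big)\le1. \tag{13}$$

*Then the simultaneous updates (2) satisfy $\sum_{n\ge0}\|e_n\|^2\le V_0/\eta$. In particular, $e_n\to0$.*

*Proof.* Expand the squares in $V_{n+1}$. By equation (9), the terms linear in $\eta$ sum to

$$-2\eta\langle T-W_nA_n,\,e_nx_n^T\rangle=-2\eta\|e_n\|^2.$$

Hence,

$$
\begin{aligned}
V_{n+1}-V_n&=-2\eta\|e_n\|^2+\eta^2\big(\|e_n\|^2\|Cx_n\|^2+\|W_n^Te_n\|^2\|x_n\|^2\big)\\
&\le-\eta\|e_n\|^2\Big(2-\eta R^2\big(\|C\|^2+\|W_n\|^2\big)\Big).
\end{aligned}
$$

If $V_n\le V_0$, then $\|W_n\|\le\|W_*\|+\sqrt{V_0}$, and equation (13) gives $V_{n+1}\le V_n-\eta\|e_n\|^2$. By induction, this inequality holds for every $n$. Summing it proves the claim. $\square$

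## 5 Discussion

We have shown that the theorem of Woo et al. follows from a single identity. When $C$ has independent columns, the flow (3) never moves away from the network $(TC^+,C)$, and the decrease in squared distance is twice the accumulated squared error. By the transposition in Section 2.1, the same proof gives $E\to0$ for the FA flow (4) whenever $B^+B=I$, which includes Theorem 1 of [3].

The argument has limits. It does not say that the weights converge to $(TC^+,C)$, since every zero-loss network is stationary. Equation (10) bounds the accumulated error but gives no pointwise rate. Also, like the original theorem, our results concern two linear layers and do not cover Activation Sharing in deep or nonlinear networks. Whether a suitable reference solution exists in those settings is a question for future work.
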